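# Asynchronous Recommendation Systems without a Billboard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ players has an unknown binary grade for each of $m$ objects, and can learn one of its own grades by a costly probe. Players with the same taste wish to split this cost. We study the problem with no billboard, no synchrony, no signatures and no honest majority: players exchange messages that an adversary delays at will. If players must declare their output final, $\Omega(m)$ probes per player are known to be necessary. We show that this barrier disappears when the output only has to stabilize. Suppose that $\alpha$ is given, and that some fixed but unknown set of $\alpha n$ honest players have identical preferences. Given a public random seed, each honest player makes $\tilde O(m/(\alpha n)+1/\alpha^2)$ probes in the entire execution, and with high probability all members of the set stabilize on their exact preferences, even against a full-information adaptive scheduler. This is optimal up to polylogarithmic factors if $1/\alpha$ is polylogarithmic or $m\ge n/\alpha$. For oblivious schedules we need no seed, at an expected cost of $\tilde O((1+m/n)/\alpha^2)$ probes per player.

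## 1 Introduction

A recommendation system lets people with the same taste divide the cost of trying things out. In the usual algorithmic abstraction [9,6,1] there are $n$ players and $m$ objects, and a player discovers its grade for an object by probing it. A *community* is a set of honest players with identical grades. If the $\alpha n$ members of a community knew each other, about $m/(\alpha n)$ probes each would suffice. They do not know each other, and the remaining players may have other tastes or may lie. The case in which all honest players form one community is studied in distributed computing as the *Download* problem [3].

**Existing work.** The known algorithms that come close to the ideal cost each rely on at least one of the following.

- *A billboard.* The recommendation algorithms of [6,1,7,10] use a public board on which a post is visible to all players at once. This includes the asynchronous algorithm of Awerbuch, Nisgav and Patt-Shamir [7], where an oblivious adversary orders the probes but cannot delay their results. That algorithm also probes forever; its cost is counted up to the time the outputs stabilize.
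- *Synchrony.* Augustine et al. [4] solve Download over point-to-point links with $O(m\log m/(\alpha n))$ probes per player, for any fraction $\alpha$ of honest players. They need global rounds.
- *An honest majority.* For asynchronous links, the same authors [5] obtain $\tilde O(m/((2\alpha-1)n))$ expected probes when $\alpha>1/2$. Their adversary must fix the delays of each cycle before seeing its coins.

The last restriction comes with an impossibility result: if half of the players may be dishonest, then every terminating asynchronous protocol has executions in which some player probes more than $m/2$ objects [5, Theorem 14]. For recommendation systems, where a community is typically a minority, this seems to say that collaboration over an asynchronous network is useless.

**Our contribution.** We show that all three assumptions can be dropped together, if one adopts the output convention of [7] (see also [2]): a player may revise its output, provided that the output is eventually correct and stays so. Unlike [7], we charge for every probe, including those made after stabilization.

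**Theorem 1.** *For every $\alpha$ there is an algorithm, using a public random seed, in which each honest player makes $\tilde O(m/(\alpha n)+1/\alpha^2)$ probes in total. For every fixed community of at least $\alpha n$ players, every adaptive schedule and every behavior of the other players, with high probability the outputs of all members stabilize on their true preferences.*

Thus for $m=n$ and constant $\alpha\le 1/2$, the cost falls from linear to polylogarithmic. To our knowledge, no polylogarithmic bound was known for asynchronous networks with a dishonest majority. Under the assumptions of [7], namely private coins and an oblivious schedule, there is also a fast algorithm.

**Theorem 2.** *For every $\alpha$ there is an algorithm, using only private coins, in which each honest player makes $\tilde O((1+m/n)/\alpha^2)$ probes in expectation. For every fixed community of at least $\alpha n$ players, every oblivious schedule and every behavior of the other players, with high probability the outputs of all members stabilize on their true preferences within $O(\log n)$ asynchronous time.*

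Theorem 1 extends to tastes that are only similar.

**Theorem 3.** *For every $\alpha$, integer $D\ge1$ and $0<\varepsilon\le1$, there is an algorithm in the setting of Theorem 1 in which each honest player makes $\tilde O(m/(\varepsilon\alpha n)+D/(\varepsilon\alpha)^2)$ probes. For every fixed set of at least $\alpha n$ honest players with pairwise distances at most $D$, with high probability the output of each member stabilizes within distance $(1+\varepsilon)D$ of its preferences.*

Both the term $m/(\alpha n)$ and, without an honest majority, the lack of termination are unavoidable, even with a seed (Section 2.2). We do not know whether the term $1/\alpha^2$ is needed, or whether Theorem 1 holds without a seed. Nor do we claim that its algorithm stabilizes quickly.

The main obstacle in Theorem 1 is that honest players pass on wrong answers many times, so nobody can be discarded for a single wrong answer. We therefore let players *bet* against one another. Random spot checks [12], staking a fraction of one's wealth [11], and playing two servers against each other [8] are old ideas. The difference from [8] is that here even the honest server may be wrong polynomially often.

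**Organization.** Section 2 gives the model, two tools and the lower bounds. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively.

## 2 Preliminaries

**Model.** Player $p$ has a preference vector $v(p)\in\{0,1\}^m$, and a probe of object $j$ reveals its $j$th coordinate to $p$. Each player maintains an output $g(p)\in\{0,1\}^m$. The output *stabilizes on* $u$ if it equals $u$ from some point on.

Every two players are joined by a link, and the receiver of a message knows which link it came from. In a *step*, a player wakes up or receives one message, and then computes, probes and sends messages. Every honest player eventually wakes up, and every message between honest players is eventually delivered. Using sequence numbers, we may assume that links are FIFO.

*Honest* players follow the algorithm. The others are controlled by an adversary that sees all preferences, all states, the seed and all past coin tosses. They may stay silent, or tell different things to different players. The preferences and the set of honest players are fixed before the seed and the coins are drawn.

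Under an *adaptive* schedule, the same adversary chooses the next step at every point. An *oblivious* schedule is fixed in advance. It gives a wake-up time for each honest player and, for each ordered pair of honest players, the arrival time of a message as a function of its sending time. Steps take no time, and ties are broken by a fixed rule. Dishonest players remain fully adaptive in both the content and the timing of their messages.

**Comments.** Our proofs assume nothing about players outside the community under consideration. One execution therefore serves all maximal communities of size at least $\alpha n$. *Asynchronous time* for a community is measured from the last wake-up of a member, in units of the longest delay between members.

**Notation.** Let $N=n+m$ and $\ell=\lceil C\ln N\rceil$ for a large constant $C$. *With high probability* (w.h.p.) means with failure probability at most $N^{O(1)}e^{-\ell}$, which is an arbitrarily small inverse polynomial for suitable $C$. The notation $\tilde O$ hides powers of $\log N$. Distances are Hamming distances, and $\log$ is to base 2.

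### 2.1 Building Blocks

We use the following routine from [6,1]. Given a nonempty set $V$ of vectors on a set of objects, SELECT$(V)$ repeatedly probes an object on which two remaining vectors differ, and discards the vectors that contradict the result. It returns the last remaining vector. It makes fewer than $|V|$ probes, and it returns the true vector if that vector is in $V$.

We also need a standard tail bound, in a form that holds at all times.

**Lemma 1.** *Consider a sequence of coin tosses, where the membership of a toss in the sequence and its success probability are determined before it is made. At any moment, let $Z$ be the number of successes, $Z'$ the number of failures, and $\Pi$ the sum of the success probabilities. Each of the following holds at all moments simultaneously, with probability at least $1-2e^{-\ell}$.*

*(a) $Z\le2\Pi+\ell$ and $\Pi\le2Z+2\ell$.*

*(b) If the coins are fair and $L\ge1$ is fixed, then $Z\le(1+\frac1L)Z'+4L\ell$, and likewise with $Z$ and $Z'$ exchanged.*

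**Proof:** A nonnegative supermartingale that starts at 1 ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. For (a), apply this to $\exp(Z-(e-1)\Pi)$ and to $\exp((1-1/e)\Pi-Z)$. For (b), apply it to $(1+\eta)^Z(1-\eta)^{Z'}$ with $\eta=1/(2L+1)$, and use $\ln(1+\eta)\ge\frac{\eta}{1+\eta}$ and $-\ln(1-\eta)\le\frac\eta{1-\eta}$. ∎

### 2.2 What Cannot Be Improved

Part (b) below is the argument of [5]. We include it to show that a seed does not affect it.

**Lemma 2.** *Suppose that an algorithm, possibly using a seed, succeeds with probability at least $0.9$ for every community of at least $\alpha n$ players and every oblivious schedule. Suppose that each honest player makes at most $Q$ probes in expectation.*

*(a) $Q\ge0.8\,m/\lceil\alpha n\rceil$.*

*(b) If $2\lceil\alpha n\rceil\le n$, and success requires each member to declare at some point, correctly, that its output is final, then $Q\ge0.7\,m$.*

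**Proof:** Let $e_j$ be the $j$th unit vector. For (a), take a community of $\lceil\alpha n\rceil$ players and let all others be silent. Couple the runs with vectors $0$ and $e_j$. With probability at least $0.8$ both succeed, and then some member probes $j$ in the first run. Sum over $j$.

For (b), take disjoint sets $S,S'$ of size $\lceil\alpha n\rceil$ and a player $p\in S'$. In the first run, $S\cup\{p\}$ is a community with vector $0$ and all others are silent. For some time $T$, with probability at least $0.8$ player $p$ declares $0$ by time $T$. Some object $j$ is probed by $p$ with probability at most $Q/m$.

In the second run, $S'$ is a community with vector $e_j$, its members other than $p$ wake up after time $T$, and $S$ is dishonest and acts as in the first run. Then $p$ wrongly declares $0$ with probability at least $0.8-Q/m$. This must be at most $0.1$. ∎

## 3 Exact Preference Reconstruction

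This section proves Theorem 1. We begin with an informal account of the difficulty.

**Why recursion fails.** The algorithms of [6,7] arrange the objects in a tree and run SELECT at each node on the candidates for its children. In our model a player cannot know that the true candidate has arrived, so it must reconsider whenever a new one does. The adversary can hold back the honest reports on many leaves and release them one leaf at a time. Each release changes the honest candidate at the root, and each may be the last. A player that spends a probe on every change makes polynomially many probes. A player that discards whoever was wrong discards its own community.

**Main ideas.** The seed names a few *hosts*, at least one of which belongs to the community. Each host assembles a full vector from the reports of all players. It cannot afford to resolve the conflicts among them by itself, so it hands them to juries, which are spot-checked by fewer juries, and so on. A host in the community is eventually right, after many revisions.

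Each player must then choose among the hosts' changing vectors. For this purpose a host accepts bets against the entries of its vector, and spot-checks an entry with probability proportional to the stake. The spot checks bound the total that an honest host ever pays out. When two hosts disagree, a player bets against both, doubling the stakes until one of them concedes. It probes only when both have accepted a constant fraction of its balance. Each probe then multiplies the product of the two balances by $3/2$, which can happen only $O(\log N)$ times.

### 3.1 The Algorithm

Let $s=\lceil\ell/\alpha\rceil$. If $n\le s$, every player probes all objects, at a cost of $m\le2m\ell/(\alpha n)$. So assume $n>s$.

Write $n_a=n/2^a$, and let $L$ be the least integer with $n_L\le s$. Then $1\le L\le\lceil\log n\rceil$, and $n_a>s\ge\ell$ for $a<L$. Set

$$Y=401L^3n,\qquad A=12000L^4,\qquad U=5Amn .$$

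Let $\varphi_0$ be the largest power of $1/2$ that is at most $1/(24U)$, and let $x_{\min}=\varphi_0/(6s^2Y)$.

The seed consists of $s$ independent uniformly random player names. The named players are the hosts, and the seed has no other use. A player carries out all of its roles concurrently.

**Witnesses.** On waking up, every player probes $\lceil m\ell/(\alpha n)\rceil$ distinct random objects and reports the results to each host in a single message.

A host keeps, for each object $j$, a *level* $t(j)\in\{0,\dots,L\}$, initially $0$, and a *value* $B(j)\in\{0,1,\bot\}$, initially $\bot$. The *witnesses of level 0* are the $n$ players, with their initial reports. For each $1\le a<L$, the host forms $\lceil n_a/s\rceil$ *juries* of $s$ seats, and fills each seat with an independent uniformly random player. These seats are the *witnesses of level $a$*. Every level $a<L$ thus has at most $2n_a$ witnesses.

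The operation RAISE$(j)$ increases $t(j)$ by one and sets $B(j)=\bot$. Then:

- If $t(j)<L$, the host gives $j$ to a jury of level $t(j)$ that has been given fewer than $As$ objects. It asks the holder of each seat to probe $j$ and report.
- If $t(j)=L$, the host probes $j$ itself and writes the result to $B(j)$.

A player honors the first $2\ell As$ probe requests from each host. The host records one initial message per player and one report per request, and never erases a report.

A witness of level $a$ is *credible* at a given moment if it has no report $b$ on an object $j$ with $t(j)>a$ and $B(j)=1-b$. Credibility can be lost and regained. Let $\mathrm{Rep}(j)$ be the set of values reported on $j$ by credible witnesses of level $t(j)$. Object $j$ is *settled* if $t(j)=L$ or $\mathrm{Rep}(j)=\{B(j)\}$.

```
SETTLE
(1) While some object is unsettled:
    (1a) Let a be the highest level of an unsettled object. Choose an
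         unsettled j of level a with Rep(j) nonempty. If there is none,
         wait for a new report and return to (1).
    (1b) If a = 0: if Rep(j) = {0,1} then RAISE(j); otherwise write
         the only element of Rep(j) to B(j).
    (1c) If a > 0: write to B(j) an element of Rep(j) other than its
         current value. Toss a fair coin, and on success RAISE(j).
(2) Unless B equals the vector last published, publish B by sending
    it to all players.
```

**Bets.** For every player and every other host, the host keeps an *account*. It has a balance, initially $1/s$, and at most one *open bet*. The owner may send two kinds of requests:

- A *bet* $(j,b,x)$ wagers the stake $x$ that the value $b$ for object $j$ is wrong. It is ignored unless $x$ lies between $x_{\min}$ and the balance.
- A *claim* asks the host to pay the open bet. It is ignored if there is none.

Each account holds at most one pending request. A bet is always *ready*. A claim is ready when its open bet $(j,b,x)$ satisfies $B(j)\ne b$.

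The operation AUDIT$(j,x)$ does nothing if $t(j)=L$. Otherwise it executes RAISE$(j)$ with probability $x/2^{t(j)}$. We call $x$ the *weight* of the audit.

```
Algorithm HOST
Repeat forever:
(1) SETTLE.
(2) Take a ready request, and let (j,b,x) be the bet it refers to.
    If there is none, wait for a message and return to (1).
(3) If the request is a bet, subtract x from the balance, and
    while t(j) < L and 2^t(j) < x do: RAISE(j); SETTLE.
(4) If B(j) = b:
        AUDIT(j,x). Make (j,b,x) the open bet. Answer "accept".
    Else:
        If the open bet has the form (j,b,x'), then AUDIT(j,x') and
        add 20x' to the balance.
        Erase the open bet. Answer "concede".
```

Every audit starts with all objects settled. Since levels never decrease, Step 3 ensures that its probability is at most 1.

The host halts for good as soon as it exceeds one of three limits:

- $An_a$ raises into level $a$ (a raise beyond this limit causes no probe or request);
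- $U$ writes of binary values to $B$;
- $Y$ units of money issued, counting initial balances and payments.

**Choosing a host.** A player $p$ accepts the first $U$ vectors published by each host $h$, and keeps the latest as $V_h$. For every pair of hosts it runs the following duel, using the two accounts reserved for that pair. One pass through the loop is a *trial*. The numbers $y_1,y_2$ are the player's own record of its balances.

```
Algorithm DUEL(h_1, h_2)
Set y_1 = y_2 = 1/s. Repeat:
(1) Wait until V_{h_1} and V_{h_2} are defined and differ on some
    object j. Let b_i be the value of j in V_{h_i}.
(2) For φ = φ_0, 2φ_0, 4φ_0, ..., 1/8:
        send the bet (j, b_i, φ·y_i) to h_i, for i = 1,2;
        wait for both answers; if either concedes, go to (4).
(3) Probe j. Send a claim to the host whose b_i is wrong, and wait
    until it concedes.
(4) Let φ be the last fraction used. For i = 1,2:
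        if h_i conceded and φ > φ_0, multiply y_i by 1 + 8φ;
        otherwise multiply y_i by 1 − 2φ.
(5) If y_i > Y, or h_i has conceded more than U times in this duel,
    disqualify h_i and end the duel.
```

A host is *late* while one of the player's duels awaits an answer from it. The output $g(p)$ is $V_h$ for the first host $h$ for which $V_h$ is defined and which is neither late nor disqualified. If there is no such host, the output is left unchanged.

### 3.2 Analysis

Fix a community $P$ of at least $\alpha n$ players, with vector $v$. A binary value for object $j$ is *wrong* if it differs from $v_j$.

**Lemma 3.** *W.h.p. some host is in $P$, and every object is probed at wake-up by some member of $P$. Moreover, if $h$ is the first host in $P$, then every jury of $h$ has a seat held by a member of $P$, and no player holds more than $2\ell$ seats of $h$.*

**Proof:** A list of $s$ random names misses $P$ with probability at most $(1-\alpha)^s\le e^{-\ell}$. A given object is missed by all members with probability at most $(1-\ell/(\alpha n))^{\alpha n}\le e^{-\ell}$. There are at most $2n$ seats, so by Lemma 1(a) each player holds at most $4+\ell\le2\ell$ of them. ∎

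From now on $h$ is this host. Lemmas 4–7 concern its state, and their bounds hold at every moment of the execution.

Call a write in Step 1c of SETTLE an *adoption*, and call it *kept* if its coin fails. Call a raise of $j$ out of level $a$ an *exposure* if, when it starts, all objects above level $a$ are settled and $\mathrm{Rep}(j)$ contains the wrong value. The next lemma is the heart of the analysis. Its bounds do not depend on the bets.

**Lemma 4.** *W.h.p., each level $a<L$ has at most $9L^2n_a$ exposures and at most $23L^2n_a$ wrong adoptions.*

**Proof:** Let $W_a$ count the exposures at level $a$. For $a\ge1$, let $G_a$ count the kept wrong adoptions at level $a$, and let $S_a=\sum_{a'\ge a}G_{a'}$. Thus $S_L=0$. We first show that

$$W_a\le2n_a+S_{a+1}.\tag{1}$$

Blame each exposure at level $a$ on one credible witness that reported the wrong value. At most $2n_a$ exposures are the last to be blamed on their witness. Consider any other exposure, of object $j$ and blamed on $w$.

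At the next exposure blamed on $w$, object $j$ is above level $a$, so it is settled and $B(j)\ne\bot$. Since $w$ is credible at that moment, $B(j)$ equals the wrong report of $w$. Values at level $L$ are correct because $h\in P$. Hence this value was written by a kept wrong adoption on $j$ at a level above $a$. An object leaves level $a$ only once, so distinct exposures yield distinct adoptions. This proves (1).

For $1\le a<L$, a wrong adoption that is not kept causes an exposure. Apply Lemma 1(b) to the coins of the wrong adoptions at level $a$. Using (1) and $\ell<n_a$,

$$G_a\le\left(1+\tfrac1L\right)W_a+4L\ell\le\left(1+\tfrac1L\right)S_{a+1}+8Ln_a .$$

Adding $S_{a+1}$ and dividing by $n_a=2n_{a+1}$ gives

$$\frac{S_a}{n_a}\le\left(1+\frac1{2L}\right)\frac{S_{a+1}}{n_{a+1}}+8L .$$

Therefore $S_a\le8\sqrt e\,L^2n_a\le14L^2n_a$. By (1), $W_a\le2n_a+7L^2n_a\le9L^2n_a$ for all $0\le a<L$. The number of wrong adoptions at level $a\ge1$ is at most $G_a+W_a\le23L^2n_a$. ∎

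**Lemma 5.** *W.h.p., $h$ issues at most $Y$ units of money. In particular, every balance and the sum of all stakes are at most $Y$.*

**Proof:** Call an audit of $j$ *wrong* if $B(j)$ is wrong when it starts. There are no wrong audits at level $L$. At a level $a<L$, an audit of weight $x$ succeeds with probability $x/2^a$. Since all objects are settled when it starts, a successful wrong audit is an exposure. By Lemmas 1(a) and 4, the wrong audits at level $a$ have total weight at most

$$2^a(18L^2n_a+2\ell)\le20L^2n .$$

So all wrong audits together weigh at most $20L^3n$.

A bet of stake $x$ that is paid has two audits of weight $x$, one when it is accepted and one when it is paid. They see opposite values of $B(j)$, so one of them is wrong. The payments therefore total at most $20\cdot20L^3n$. The initial balances total at most $n$. ∎

**Lemma 6.** *W.h.p., $h$ never halts.*

**Proof:** Lemma 5 handles the limit on money. Let $D_a$ count the raises into level $a$, with $D_0=0$. We bound the raises out of a level $a<L$ according to their source.

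*Step 3 of HOST.* A bet causes at most one such raise, and only if its stake exceeds $2^a$. This gives at most $Y/2^a=401L^3n_a$ raises.

*Audits.* Their total weight is at most $2Y$. By Lemma 1(a), they cause at most $4Y/2^a+\ell\le1605L^3n_a$ raises.

*SETTLE.* At level 0 each such raise is an exposure, so there are at most $9L^2n$. Let $a\ge1$. Successive adoptions on one object at level $a$ alternate between the two values. So by Lemma 4, the number $F_a$ of adoptions satisfies $F_a\le D_a+46L^2n_a$. By Lemma 1(b), at most $(1+\frac1L)F_a/2+2L\ell$ of their coins succeed.

Altogether,

$$D_{a+1}\le\left(1+\tfrac1L\right)\frac{D_a}2+2100L^3n_a,
\qquad\text{that is,}\qquad
\frac{D_{a+1}}{n_{a+1}}\le\left(1+\tfrac1L\right)\frac{D_a}{n_a}+4200L^3 .$$

Hence $D_a\le4200\,e\,L^4n_a<An_a$ for all $a\le L$.

It remains to count the writes. There are at most $\sum_{a\ge1}(D_a+46L^2n_a)\le2An$ writes above level 0. Between two writes to the same object at level 0, a witness that supported the first must lose its credibility. Its reports arrived in a single message, so this requires a write above level 0. The total is therefore at most $2An+m(2An+1)\le U$. ∎

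The rest of the argument is deterministic, given the conclusions of Lemmas 3–6.

**Lemma 7.** *The last vector published by $h$ is $v$. Moreover, $h$ answers every pending bet, and every pending claim whose open bet $(j,b,x)$ has $b\ne v_j$.*

**Proof:** There are finitely many writes, raises and recorded reports. By Lemma 3, no player gets more than $2\ell As$ probe requests from $h$, so the members of $P$ honor all of them. Consider the final state, in which the levels, values and reports no longer change and all reports from $P$ have arrived.

We show by downward induction on $a$ that all objects of level $a$ are settled and correct. This is clear for $a=L$. Suppose it holds above level $a$. Then every witness of level $a$ that belongs to $P$ is credible. By Lemma 3, $v_j\in\mathrm{Rep}(j)$ for every object $j$ of level $a$. If such an object were unsettled, SETTLE would perform a write or a raise, which is impossible in the final state. So it is settled, and $B(j)=v_j$.

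It follows that every call to SETTLE returns, and that the last vector published is $v$. Only finitely many requests are ever served: stakes are at least $x_{\min}$ and sum to at most $Y$, and each served claim erases an accepted bet. Hence every request that stays ready is served. The requests in the statement are ready in the final state. ∎

We turn to the duels. The next lemma assumes nothing about either host.

**Lemma 8.** *An honest player completes at most $3U$ trials and makes $O(\log N)$ probes in each duel. All of its stakes are at least $x_{\min}$.*

**Proof:** Every completed trial contains a concession, so by Step 5 there are at most $2U+1\le3U$ of them. Step 5 also ensures that $y_1,y_2\le2Y$ at all times.

Consider the product $y_1y_2$, which starts at $s^{-2}$. A trial that ends with $\varphi=\varphi_0$ multiplies it by $(1-2\varphi_0)^2\ge e^{-8\varphi_0}$. All such trials together multiply it by at least $e^{-24U\varphi_0}\ge1/e$. Any other completed trial multiplies it by at least

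$$(1+8\varphi)(1-2\varphi)\ge1+4\varphi ,$$

because $\varphi\le1/8$. A trial with a probe has $\varphi=1/8$, so its factor is at least $3/2$. Allowing for one unfinished trial, the number of probes is at most $1+\log_{3/2}(4eY^2s^2)=O(\log N)$.

Finally, $y_1y_2\ge1/(es^2)$ and $y_1,y_2\le2Y$ imply $y_i\ge1/(6s^2Y)$. So every stake is at least $x_{\min}$. ∎

**Lemma 9.** *A player $p\in P$ never disqualifies $h$, and $h$ answers all of its requests.*

**Proof:** Consider a duel of $p$ with $h=h_i$. We show by induction that at the start of each trial, $y_i$ is at most the true balance of the account.

The stakes of a trial sum to less than $2\varphi y_i\le y_i/4$. By the induction hypothesis and Lemma 8, none of its bets is ignored. If $h$ concedes and $\varphi>\varphi_0$, its open bet is on $(j,b_i)$ and has stake at least $\varphi y_i/2$. So it pays at least $10\varphi y_i$, and the balance grows by at least $8\varphi y_i$. This justifies both updates in Step 4 and completes the induction. By Lemma 5, $y_i\le Y$ always.

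Suppose $h$ concedes in a trial. At that moment, the vector it last published differs at $j$ from the vector $V_h$ that $p$ held when the trial began. Since the link is FIFO, $p$ receives a new vector from $h$ during the trial. Each publication requires a new write, so $h$ publishes at most $U$ vectors and concedes at most $U$ times in the duel. Thus $h$ is not disqualified.

Player $p$ sends a claim to $h$ only after finding that $b_i\ne v_j$. By Lemma 7, all of its requests are answered. ∎

**Theorem 4.** *In every execution, each honest player makes*

$$O\!\left(\frac{m\log N}{\alpha n}+\frac{\log^7N}{\alpha^2}\right)$$

*probes, sends $N^{O(1)}$ messages, and changes its output finitely often. For every fixed community of at least $\alpha n$ players and every adaptive adversary, w.h.p. the outputs of all members stabilize on their preference vector.*

**Proof:** A player makes $\lceil m\ell/(\alpha n)\rceil$ probes at wake-up, at most $s\cdot2\ell As$ on request, at most $An_L\le As$ as a host, and $O(s^2\log N)$ in duels. These sum to the stated bound. The limits on hosts, the minimum stake and Lemma 8 bound the number of messages and of output changes.

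Now let $p\in P$, and consider its final state. By Lemmas 7 and 9, $V_h=v$ and $h$ is neither late nor disqualified. So $g(p)=V_{h'}$ for some host $h'$ that is neither late nor disqualified. If $h'=h$ we are done. Otherwise, the duel between $h$ and $h'$ has not ended and awaits no answer. It is therefore waiting in Step 1, which means that $V_{h'}=V_h=v$. ∎

This establishes Theorem 1.

## 4 Exact Reconstruction with Private Coins

We now prove Theorem 2. As in [7], players perform jobs at random nodes of a tree, and correct vectors accumulate from the leaves upward. As in [4], the random choice of node bounds the expected cost of a job.

The new issue is *when* to perform a job. A player can afford only a few jobs, and the adversary must not be able to use them all up early. We let every pair of players exchange a fixed number of messages, each in answer to an earlier one, and let each message trigger a job with small probability. No player ever waits for a quorum. A counting argument shows that the exchanges within a community nevertheless contain enough successive layers of information flow.

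### 4.1 The Algorithm

Let $K=3\lceil\log n\rceil+4$ and $M=2K+\ell$. If $\alpha^2n<4K\ell$, every player probes all objects, which is within the bound. Otherwise let $H$ be the largest integer with $2^H\le\alpha^2n/(4K\ell)$. Divide the objects evenly among the leaves of a complete binary tree of height $H$.

An *entry* consists of a node and a vector on the objects below it. Entries are numbered by their author, so that copies are counted once. A player records at most $M$ entries of each height from each sender. A vector is *popular* for a node of height $a$ once it appears in at least $\ell2^a$ recorded entries for that node.

```
JOB
For each a = 0,...,H, pick a uniformly random node of height a and
create an entry for it:
    If a = 0, probe all objects of the leaf.
    If a > 0, run SELECT on the popular vectors of each child (use the
    zero vector if there are none), and concatenate the results.
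Send the root entry to all players. Add the others to your own list.
```

```
Algorithm RALLY
On waking up, send a rally message to every player, including yourself.
On receiving the i-th rally message from q, where i ≤ K:
    (1) Record the entries it carries.
    (2) With probability 1/n run JOB, unless it has run M times already.
    (3) If i < K, send q a rally message carrying your own list.
When u becomes popular for the root, set g(p) ← SELECT({g(p), u}).
```

### 4.2 Analysis

Fix a community with vector $v$, and a subset $P$ of exactly $k=\lceil\alpha n\rceil$ members. An *event* is the receipt of a rally message whose sender and receiver are both in $P$. There are exactly $Kk^2$ events. A rally message is answered at once and on the same link, so the times and order of the events depend only on the oblivious schedule.

Let $d=\lceil k/K\rceil$. For $p\in P$, let $\tau_{-1}(p)$ be its wake-up. For $a\ge0$, define inductively:

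- A rally message from $q\in P$ is *$a$-ripe* if it is sent at or after the $k$th event of $q$ that follows $\tau_{a-1}(q)$.
- $\tau_a(p)$ is the first event by which $p$ has received $a$-ripe messages from $d$ distinct members of $P$. It is $\infty$ if there is no such event.

These notions also depend only on the schedule.

**Lemma 10.** *Some $p\in P$ has $\tau_H(p)<\infty$.*

**Proof:** Let $T_a$ be the sum, over $p\in P$, of the number of events of $p$ up to and including $\tau_a(p)$. Then $T_{-1}=0$.

A rally message within $P$ that is not $a$-ripe is sent by some $q$ at wake-up, or at an event up to $\tau_{a-1}(q)$, or at one of the next $k-1$ events of $q$. There are at most $T_{a-1}+2k^2$ such messages. Up to $\tau_a(p)$, player $p$ receives at most $(d-1)K+1\le k$ messages that are $a$-ripe. Hence $T_a\le T_{a-1}+3k^2$.

It follows that $T_H\le3(H+1)k^2<Kk^2$. If every $\tau_H(p)$ were infinite, $T_H$ would count all $Kk^2$ events. ∎

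**Lemma 11.** *W.h.p. the following holds whenever $0\le a\le H$ and $\tau_a(p)<\infty$. For each node of height $a$, at least $\ell2^a$ correct entries are created at events. If $a<H$, the correct vector for the node is popular at $p$ from $\tau_a(p)$ on.*

**Proof:** A player tosses at most $Kn$ coins in Step 2. By Lemma 1(a), w.h.p. no job of a member of $P$ is skipped because of the limit $M$. For the analysis, let the random nodes be drawn even for a skipped job.

Fix $a$, $p$ and a node of height $a$. For each of the $d$ senders $q$ that define $\tau_a(p)$, take the first $k$ events of $q$ after $\tau_{a-1}(q)$. This set of $dk$ events is determined by the schedule. Each of them independently draws a job at the given node with probability $2^{a-H}/n$. These probabilities sum to

$$\frac{dk\,2^{a-H}}n\ \ge\ \frac{\alpha^2n}{K2^H}\,2^a\ \ge\ 4\ell2^a .$$

By Lemma 1(a), w.h.p. at least $\ell2^a$ of them do so. Take a union bound over $a$, $p$ and the node.

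We now use induction on $a$. The entries just counted are correct for $a=0$. For $a>0$, each is created by some $q$ after $\tau_{a-1}(q)$. By the induction hypothesis, the correct vectors of both children are then popular at $q$, so SELECT finds them. If $a<H$, the $a$-ripe message from $q$ carries these entries to $p$ by $\tau_a(p)$. ∎

**Theorem 5.** *In Algorithm RALLY, each honest player makes*

$$O\!\left(\frac{m\log^3N}{\alpha^2n}+\frac{\log^4N}{\alpha^2}\right)$$

*probes in expectation. For every fixed community of at least $\alpha n$ players and every oblivious schedule, w.h.p. the outputs of all members stabilize on their preference vector by asynchronous time $K+1$.*

**Proof:** All events occur by time $K$. By Lemmas 10 and 11, at least $\ell2^H$ correct root entries are sent to all players by then. So by time $K+1$ the vector $v$ is popular at every member of the community. SELECT adopts it and never replaces it.

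For the cost, note that a player has at most $nM/(\ell2^a)$ popular vectors over all nodes of height $a$. A job picks one of the $2^{H-a-1}$ nodes of height $a+1$ after these vectors are determined. Since $2^H>\alpha^2n/(8K\ell)$, its expected cost at that height is at most

$$\frac{2nM}{\ell2^H}\le\frac{16KM}{\alpha^2}.$$

Its leaf costs at most $\lceil m/2^H\rceil$ probes. The expected number of jobs is at most $K$, and output updates cost at most $nM/(\ell2^H)\le8KM/\alpha^2$ probes in total. Summing gives the bound. ∎

This establishes Theorem 2.

## 5 Approximate Preference Reconstruction

We reduce the approximate problem to the exact one by random partitions of the objects. The idea is due to Alon et al. [1] and is also used in [7]. It applies here because Theorem 4 bounds the probes of every honest player, whether or not that player belongs to a large community.

### 5.1 The Algorithm

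We may assume $D\le m$. The seed specifies $8\ell+1$ independent partitions, each of which places every object independently and uniformly in one of $8D$ parts. On each nonempty part of each partition, the players run the algorithm of Section 3 with $\alpha'=\varepsilon\alpha/4$. These instances use independent lists of hosts and the original value of $\ell$. For each object, a player outputs the majority of its current outputs in the $8\ell+1$ instances that contain the object.

### 5.2 Analysis

**Proof of Theorem 3:** By Theorem 4, all honest outputs change finitely often, and each honest player makes

$$O\!\left(\frac{m\log^2N}{\varepsilon\alpha n}+\frac{D\log^8N}{\varepsilon^2\alpha^2}\right)$$

probes.

Let $P$ be the given set and let $p\in P$. Call an object *heavy* if more than $|P|/(1+\varepsilon)$ members disagree with $p$ on it. There are at most $D|P|$ disagreements with $p$ in all, so at most $(1+\varepsilon)D$ objects are heavy.

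Let $j$ be any other object. The set $P_j$ of members that agree with $p$ on $j$ has size at least $\varepsilon\alpha n/2$. In a random partition, a given member of $P_j$ disagrees with $p$ somewhere on the part containing $j$ with probability at most $D/(8D)=1/8$. By Markov's inequality, with probability at least $3/4$, at least half of $P_j$ agrees with $p$ on the entire part. In that case $p$ belongs to a community of at least $\alpha'n$ players for that instance.

By Hoeffding's inequality, this happens in a majority of the partitions except with probability $e^{-\ell}$. These communities are determined by the input and the partitions, so they are independent of the hosts and the private coins. By Theorem 4 and a union bound, w.h.p. all of them stabilize correctly. Hence w.h.p. the output of every $p\in P$ stabilizes on a vector that is wrong only on objects that are heavy for $p$. ∎
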